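# Finite-Memory Control of Multi-Agent Systems with Processing Delays: The Price of Time Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study linear quadratic Gaussian (LQG) control of dynamically decoupled continuous-time agents whose messages are subject to a common delay. The optimal controller, found by Kashyap and Lessard, is time-invariant and in general infinite-dimensional. We determine how closely linear controllers with $r$ states per agent can approach its cost, when each agent has a scalar control input and the standard Riccati assumptions hold. The excess cost is $(C+o(1))/r$, and we find $C$ exactly, both for time-invariant and for time-varying controllers. Whenever $C\neq0$, which requires a cost that couples the agents' inputs, time-invariant controllers are strictly suboptimal for large $r$. Time invariance multiplies an agent's contribution to $C$ by $\sum_{k\in\mathbb Z}\operatorname{sech}^2(\pi^2k/\ell)$, where $\ell>0$ measures how well other agents' inputs can substitute for its own. This factor can be arbitrarily large with two agents. Periodic controllers attain the time-varying constant.

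## 1 Introduction

When cooperating agents communicate with a delay, an agent that observes a disturbance must respond alone at first. Once its message arrives, the others can take over part of the effort. To time this handover, the agent must remember what it has sent. In this article, we ask what is lost when that memory is finite.

We use the model of Kashyap and Lessard [1]. The $N$ agents have the aggregate dynamics
$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w, \tag{1}
$$
where $w$ is unit white noise. The matrices $A,B_1,B_2,C_2,D_{21}$ are block-diagonal, so the agents are coupled only through $z$. Agent $i$ measures $y_i$ and chooses $u_i$. It can send messages to each of its descendants in a fixed directed graph, and every message takes time $\tau>0$ to arrive.

The controller of [1] attains the least possible mean square of $z$, which we call $J_\star$. It contains finite impulse response (FIR) blocks, which store a signal over a window of length $\tau$. Its cost is therefore only a lower bound for implementations with limited memory, as noted in [1, §6]. We allow Agent $i$ a state of dimension $r_i$ and leave the communication bandwidth unrestricted.

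**Main contribution.** For linear controllers and single-input agents, under the Riccati assumptions of [1], we show that the best achievable cost is
$$
J_\star+\sum_{i=1}^N\frac{\tau R_i|d_i|^2\,c(\rho_i)+o(1)}{r_i}\qquad\text{as }\min_i r_i\to\infty .
$$
Here $R_i$ is the weight on $u_i$, and $d_i$ is the jump in Agent $i$'s optimal response at the handover. The number $\rho_i\in(0,1]$ is the fraction of the cost of an error in $u_i$ that remains after the descendants compensate for it. With $\ell=\log(1/\rho)$, the function $c$ is
$$
c_{\rm ti}(\rho)=\frac{\rho}{1-\rho}\cdot\frac{\ell}{\pi^2}
\qquad\text{or}\qquad
c_{\rm tv}(\rho)=\frac{\rho}{1-\rho}\Big(2\sum_{n\in\mathbb Z}\frac{n\ell}{\sinh n\ell}\Big)^{-1} \tag{2}
$$
for time-invariant or time-varying controllers, respectively. The term $n=0$ equals $1$, and both functions extend continuously to $\rho=1$.

If $d_i\ne0$, then $\rho_i<1$ and $c_{\rm tv}(\rho_i)<c_{\rm ti}(\rho_i)$. In that case a clock improves performance, even though the plant, the cost, the delay and the unconstrained optimum are all time-invariant.

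Section 2 states the problem. Section 3 gives the optimal costs, and Section 4 describes controllers that attain them. Section 5 compares the two costs and gives an example. We conclude in Section 6. The longer proofs are in the appendices.

### 1.1 Literature review

Without a memory constraint, the problem is partially nested, so a linear policy is optimal [2]. The solution in [1] splits it into one problem per agent and applies the loop-shifting method of Mirkin, Palmor and Shneiderman [3]. Approximation of the FIR blocks that arise in dead-time compensation is studied in [4].

The closest lower bounds concern rational approximation. Glover, Lam and Partington used Hankel singular values to bound approximation errors for delay systems, in $\mathcal H_\infty$ [5] and in $L_2$ [6]. Our use of the state dimension as a bound on the rank of a past-to-future map is this classical idea. The order $1/r$ is also what that theory suggests for a response with a jump. Further $\mathcal H_2$ lower bounds appear in [7]. For the discrete-time delay, François, Orvieto and Bach [8] give bounds that match up to constants, and Baratchart et al. [9] give explicit lower bounds.

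These works treat time-invariant approximants in a shift-invariant norm. Our problem differs because descendants can compensate only for errors made after the message arrives. Early and late errors thus carry different weights, and singular values no longer determine the answer. The result is a weighted low-rank approximation problem. Such problems are NP-hard in general [10], but this one can be solved asymptotically. To our knowledge, the constants (2) and the gap between them are new.

Time-varying feedback is known to remove certain decentralized fixed modes [11] and to improve gain margins [12]. The advantage found here concerns nominal $\mathcal H_2$ performance and is due entirely to the memory constraint. It resembles the Peierls–Fröhlich problem, in which a translation-invariant energy is minimized by a periodic potential with one spectral gap [13]. That analogy guided Appendix B, which uses Hermite's product method for Lamé's equation [14, Ch. 23].

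## 2 Preliminaries

**Kernels.** A kernel $G(t,s)$ is the response at time $t$ to an impulse at time $s$. Its rank on a rectangle is the rank of the associated integral operator. The Laplace variable is $p$, a hat on a deterministic function denotes its Laplace transform, and $|\cdot|$ is the Frobenius norm. An *exponential polynomial* is a function $Ce^{At}B$. It is *stable* if $A$ can be chosen Hurwitz. We write
$$
V(t)=\begin{cases}1,&t>0,\\0,&t<0,\end{cases}\qquad\qquad
\varpi(t)=\begin{cases}\rho,&t>0,\\1,&t<0.\end{cases}
$$

**Block indexing.** As in [1], $\underline i$ lists Agent $i$ followed by its strict descendants. Let $(A^i,B^i,C^i,D^i)$ be the restriction of $(A,B_2,C_1,D_{12})$ to the states and inputs in $\underline i$. We split an input of this subsystem as $u=(u_{\rm o},u_{\rm d})$, meaning the agent's own input and its descendants' inputs. Partition and define
$$
(D^i)^{\mathsf T}D^i=\begin{bmatrix}R_i&N_i\\N_i^{\mathsf T}&M_i\end{bmatrix},
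\qquad \rho_i=1-\frac{N_iM_i^{-1}N_i^{\mathsf T}}{R_i}. \tag{3}
$$
If Agent $i$ has no strict descendants, set $\rho_i=1$.

### 2.1 Finite-memory controllers

In a controller with *memory* $\mathbf r=(r_1,\dots,r_N)$, Agent $i$ has a state in $\mathbb R^{r_i}$, initially zero. The state obeys a linear differential equation driven by $y_i$ and the incoming messages. It may also be reset by linear maps at a locally finite set of predetermined times.

The input $u_i$ and the outgoing messages are linear functions of the state, $y_i$, and the incoming messages. All coefficients are measurable, locally bounded functions of time. Messages may have any dimension, and messages in transit do not count as memory.

The controller is *time-invariant* if its coefficients are constant and it has no resets.

### 2.2 Problem statement

We say that $(A,B,C,D)$ satisfies the *Riccati assumptions* if $D^{\mathsf T}D\succ0$, the pair $(A,B)$ is stabilizable, and $\left[\begin{smallmatrix}A-\mathrm i\omega I&B\\C&D\end{smallmatrix}\right]$ has full column rank for all real $\omega$.

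**Assumption 1.** The Riccati assumptions hold for $(A,B_2,C_1,D_{12})$ and for $(A^{\mathsf T},C_2^{\mathsf T},B_1^{\mathsf T},D_{21}^{\mathsf T})$. Each $u_i$ is scalar.

Only the last sentence is additional to [1]. The dimensions of $x_i$ and $y_i$ are arbitrary, the plant may be unstable, and the graph may have cycles.

Rescale each $y_i$ so that $D_{21}D_{21}^{\mathsf T}=I$. Let $L=\operatorname{blkdiag}(L^i)$ be the steady-state Kalman gain and $Y$ the error covariance, and take $x(0)\sim\mathcal N(0,Y)$. The filter is
$$
\dot{\hat x}=A\hat x+B_2u-L\eta,\qquad \eta=y-C_2\hat x,\qquad \hat x(0)=0 .
$$
The innovation $\eta$ is unit white noise and does not depend on the controller.

A controller is *admissible* if the closed-loop map $\eta\mapsto(\hat x,u)$ has a kernel bounded by $Ce^{-\delta(t-s)}$ for some $C,\delta>0$. Its cost is
$$
J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|z(t)|^2\,dt .
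$$
For a time-invariant controller, this is the squared $\mathcal H_2$ norm used in [1]. Let $J_{\rm tv}(\mathbf r)$ be the infimum of $J$ over admissible controllers with memory $\mathbf r$. Let $J_{\rm ti}(\mathbf r)$ be the infimum over the time-invariant ones.

#### 2.2.1 The optimal response

The best response to an impulse in $\eta_i$ solves
$$
\begin{aligned}
\underset{\xi,\,u\,\in L_2}{\text{minimize}}\quad&\int_0^\infty|C^i\xi+D^iu|^2\,dt\\
\text{subject to}\quad&\dot\xi=A^i\xi+B^iu,\quad \xi(0)=-\begin{bmatrix}L^i\\0\end{bmatrix},\quad u_{\rm d}=0\text{ on }(0,\tau).
\end{aligned} \tag{4}
$$
Here $\xi$ and $u$ have one column for each component of $\eta_i$. These are the column subproblems of [1, App. D], written in the time domain. If $J_i$ is the value of (4), then $J_\star=\operatorname{tr}(C_1YC_1^{\mathsf T})+\sum_iJ_i$.

**Lemma 2.** *Under Assumption 1, the solution $(\xi^\star,u^\star)$ of (4) is an exponential polynomial on $(0,\tau)$ and a stable exponential polynomial on $(\tau,\infty)$. Moreover,*
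$$
d_i:=u_{\rm o}^\star(\tau+)-u_{\rm o}^\star(\tau-)=-R_i^{-1}N_i\,u_{\rm d}^\star(\tau+). \tag{5}
$$
*In particular, $d_i\neq0$ implies $\rho_i<1$.*

**Proof.** On $(\tau,\infty)$ the solution is the standard regulator, with Riccati matrix $X^i$. On $(0,\tau)$ it solves a finite-horizon problem with terminal weight $X^i$, so the state and costate obey a linear Hamiltonian system with constant coefficients. Both the state and the costate $\lambda$ are continuous at $\tau$. On each side of $\tau$, the first row of $(D^i)^{\mathsf T}(C^i\xi^\star+D^iu^\star)+(B^i)^{\mathsf T}\lambda$ vanishes. Subtracting the two limits gives (5). ∎

## 3 Optimal cost

We first solve two approximation problems that do not involve the plant, and then state the result for the network.

### 3.1 Approximation of a step

Fix $\rho\in(0,1)$. Over real square-integrable $G$ and $g$, define
$$
\begin{aligned}
\Phi^{\rm tv}_r&=\inf\Big\{\int_0^1\!\!\int_0^1\varpi(t-s)\,|V(t-s)-G(t,s)|^2\,ds\,dt:\ \operatorname{rank}G\le r\Big\},\\
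\Phi^{\rm ti}_r&=\inf\Big\{\int_{-1}^1\varpi(t)\,|V(t)-g(t)|^2\,dt:\ g(t-s)\text{ has rank}\le r\text{ on }(0,1)^2\Big\}.
\end{aligned}
$$

**Theorem 3.** *For $\rho\in(0,1)$, the infimum $\Phi_r^{\rm tv}$ is attained by a kernel $a(t)^{\mathsf T}b(s)$ with $a$ and $b$ smooth on $[0,1]$. Moreover, $r\Phi_r^{\rm tv}\to c_{\rm tv}(\rho)$.*

**Proof.** See Appendices A and B. ∎

**Theorem 4.** *For $\rho\in(0,1)$, we have $\liminf_r r\Phi^{\rm ti}_r\ge c_{\rm ti}(\rho)$. Conversely, there are stable exponential polynomials $g_r$ with at most $r$ states such that*
$$
\int_0^\infty\varpi(t-\tau)\,|\mathbf 1_{(0,\tau)}(t)-g_r(t)|^2\,dt\le\frac{\tau c_{\rm ti}(\rho)+o(1)}r .
$$

**Proof.** See Appendices C and D. ∎

### 3.2 Optimal cost with finite memory

**Theorem 5.** *Fix a plant satisfying Assumption 1, a communication graph, and $\tau>0$. For $\bullet\in\{{\rm ti},{\rm tv}\}$, as $\min_ir_i\to\infty$,*
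$$
J_\bullet(\mathbf r)=J_\star+\sum_{i=1}^N\frac{\kappa_i^\bullet+o(1)}{r_i},
\qquad \kappa_i^\bullet=\tau R_i|d_i|^2\,c_\bullet(\rho_i), \tag{6}
$$
*where the symbols are defined in (2), (3) and (5).*

**Proof.** See Appendix E. ∎

**Remark 6.** An agent on a cycle can store unlimited data by having a neighbor echo its messages. Theorem 5 allows this. It does not change the constant, because an echo returns after $2\tau$ and the lower bound uses only the response before that time.

## 4 Agent-level controllers

We now describe controllers that attain (6). Choose a block-diagonal $F$ with $A+B_2F$ Hurwitz. For Agent $i$, let
$$
q=(q_{\rm o},q_{\rm d})=u^\star-F_{\underline{ii}}\,\xi^\star .
$$
Choose $a_0\geq1$, and let $\tilde q$ be $q$ passed through the filter $(p+a_0)/(p+1)$. By Lemma 2,
$$
\tilde q_{\rm o}=-d_i\mathbf 1_{(0,\tau)}+f_1+f_2, \tag{7}
$$
where $f_1$ is a stable exponential polynomial and $f_2$ is Lipschitz on $[0,\infty)$ and zero after $\tau$. The agent has four components.

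1. *Observer.* The local Kalman filter produces $\hat x_i$ and $\eta_i$.
2. *Generator.* A system driven by $\eta_i$ has a kernel $\tilde v_{\rm o}(t,s)$ that approximates $\tilde q_{\rm o}(t-s)$. It realizes $f_1$ exactly and spends on the order of $r_i^{2/3}$ states on $f_2$, using Lemma 11. The remaining available states approximate convolution of the scalar signal $-d_i\eta_i$ with $\mathbf 1_{(0,\tau)}$.
3. *Message.* The descendants are to apply the kernel
$$
\tilde v_{\rm d}(t,s)=\tilde q_{\rm d}(t-s)-M_i^{-1}N_i^{\mathsf T}\big(\tilde v_{\rm o}(t,s)-\tilde q_{\rm o}(t-s)\big)\,V(t-s-\tau). \tag{8}
$$
At time $t$, Agent $i$ must therefore compute $\int_0^t\tilde v_{\rm d}(t+\tau,s)\eta_i(s)\,ds$. The terms involving $\tilde q$ need $O(1)$ states, since $\tilde q(\cdot+\tau)$ is a stable exponential polynomial. The term involving $\tilde v_{\rm o}$ is the generator's free response $\tau$ time units ahead. This is a linear function of its current state and needs no further memory.
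4. *Regulator.* The generator output and the outgoing message are passed through $(p+1)/(p+a_0)$. The input $u_i$ is the sum of $F_{ii}\hat x_i$, the filtered generator output, and the messages received.

In the time-invariant design, the convolution in Step 2 is approximated using $g_r$ from Theorem 4.

In the periodic design, fix $n$ and a minimizer $a(t)^{\mathsf T}b(s)$ for $\Phi^{\rm tv}_n$. Divide time into blocks of length $\tau/m$, and rescale $a$ and $b$ to each block. During a block, integrate the signal against $1$ and against $b$. Store these integrals for the current block and the $m$ preceding ones, shifting them at each block boundary. This takes at most $(m+1)(n+1)$ states.

The output is the sum of the stored integrals against $1$, minus the inner product of $a$ with the oldest stored integral against $b$. Here $a$ is evaluated at the current position within the block. The resulting kernel equals $\mathbf 1_{(0,\tau)}(t-s)$ unless $t-\tau$ and $s$ lie in the same block, where the error is a rescaled copy of $V-a^{\mathsf T}b$. Its squared error per unit time, with weight $\varpi(t-s-\tau)$, is therefore
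$$
\tau\,\Phi^{\rm tv}_n/m. \tag{9}
$$

**Theorem 7.** *Consider the setting of Theorem 5 and let $\varepsilon>0$. For suitable $a_0$ and $n$, and all sufficiently large $r_1,\dots,r_N$, both designs are internally stabilizing and admissible. They satisfy*
$$J\le J_\star+\sum_i\frac{\kappa_i^\bullet+\varepsilon}{r_i},$$
*with $\bullet={\rm ti}$ for the time-invariant design and $\bullet={\rm tv}$ for the periodic design.*

**Proof.** See Appendix E. ∎

## 5 Characterizing the gap

**Theorem 8.** *For $\rho\in(0,1)$ and $\ell=\log(1/\rho)$,*
$$
\frac{c_{\rm ti}(\rho)}{c_{\rm tv}(\rho)}=\frac{2\ell}{\pi^2}\sum_{n\in\mathbb Z}\frac{n\ell}{\sinh n\ell}=\sum_{k\in\mathbb Z}\operatorname{sech}^2\frac{\pi^2k}{\ell}. \tag{10}
$$
*This ratio exceeds $1$, increases with $\ell$, and is asymptotic to $2\ell/\pi^2$ as $\ell\to\infty$. Hence, in the setting of Theorem 5, if some $d_i\ne0$ then $J_{\rm tv}(r,\dots,r)<J_{\rm ti}(r,\dots,r)$ for all large $r$.*

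**Proof.** The first equality is (2). The second is Poisson summation, since $x/\sinh x$ has Fourier transform $\frac{\pi^2}2\operatorname{sech}^2(\pi\omega/2)$. The properties of the ratio can be read from the two series. The last claim follows from Lemma 2 and Theorem 5. ∎

The ratio is about $1.0015$ at $\rho=10^{-1}$, $1.11$ at $\rho=10^{-2}$, and $1.87$ at $\rho=10^{-4}$. So a clock matters most when the agents' inputs are close substitutes.

**Remark 9.** The limit $\rho\to0$ has a simple explanation. A sample-and-hold generator can make all of its errors late, where they are cheap, and achieves the constant $\rho/2$. A time-invariant generator has an analytic impulse response, so it cannot be exact before the handover and then change course. Suppressing its early errors costs the extra factor of order $\log(1/\rho)$.

### 5.1 Handover example

Consider the graph $1\to2$, with
$$
\dot x_i=-x_i+\sqrt3\,w_{i1},\qquad y_i=x_i+w_{i2},\qquad z=\begin{bmatrix}u_1+u_2-x_1\\ \delta u_1\end{bmatrix},\qquad\delta>0 .
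$$
The agents must jointly cancel a disturbance that only Agent 1 observes, and only Agent 1 pays for effort. Assumption 1 holds, $L^1=-1$, and $\rho_1=\rho=\delta^2/(1+\delta^2)$.

The optimal response to an impulse in $\eta_1$ is $((1-\rho)e^{-t},0)$ before $\tau$ and $(0,e^{-t})$ afterwards. Thus $R_1|d_1|^2=(1-\rho)e^{-2\tau}$, while $d_2=0$. With $r$ states per agent, Theorem 5 gives
$$
J_{\rm ti}-J_\star\sim\frac{\tau e^{-2\tau}\rho}{r}\cdot\frac{\ell}{\pi^2},
\qquad
J_{\rm tv}-J_\star\sim\frac{\tau e^{-2\tau}\rho}{r}\Big(2\sum_{n\in\mathbb Z}\frac{n\ell}{\sinh n\ell}\Big)^{-1}.
$$
Given any integer $C$, we can choose $\delta$ so that (10) exceeds $C$. For that plant and all large $r$, a periodic controller with $r$ states per agent outperforms every admissible time-invariant controller with $Cr$ states per agent.

## 6 Conclusion

We found the leading cost of finite memory in the delayed multi-agent problem of [1], for linear controllers and single-input agents. Whenever the $1/r$ term is present, periodic controllers improve on time-invariant ones, by the factor (10) for each contributing agent.

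Two cases are not settled here. First, an agent with several inputs has several ratios $\rho$ competing for one memory, and we do not know the resulting constant. Second, when every $d_i$ vanishes, as it does if $D_{12}^{\mathsf T}D_{12}$ is diagonal, Theorem 5 says only that the loss is $o(1/r)$.

## Appendices

Symbols introduced in an appendix are local to it.

### A Proof of Theorem 3: lower bound

We show that a minimizer determines a vibrating string, and then bound its cost by a maximum principle in the string's frequency variable. Write $\Phi=\Phi_r^{\rm tv}$ with $r\ge1$, and $h=\ell/2$, so that $\sinh h=(1-\rho)/(2\sqrt\rho)$. Constants in $O(\cdot)$ depend only on $\rho$.

#### A.1 The string

Kernels of rank at most $r$ form a weakly closed set, so a minimizer $G$ exists. Compare it with the kernel that equals $1$ on the cells strictly below the diagonal of a uniform $(r+1)\times(r+1)$ grid and $0$ elsewhere. This gives
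$$
\rho\|V-G\|_{L_2}^2\le\Phi\le\frac{\rho}{2(r+1)}. \tag{11}
$$
In particular, $G$ has rank $r'$ with $1\le r'\le r$. Write $G=a(t)^{\mathsf T}b(s)$ with $\int aa^{\mathsf T}=\int bb^{\mathsf T}=\Sigma=\operatorname{diag}(\sigma_j)\succ0$. Set $\Omega=\Sigma^{-1}=\operatorname{diag}(\omega_j)$ and
$$
\alpha=\int_0^tb,\quad\beta=\int_t^1a,\quad P=\Sigma-(1-\rho)\int_0^tbb^{\mathsf T},\quad Q=\rho\Sigma+(1-\rho)\int_0^taa^{\mathsf T}.
$$
Stationarity with respect to $a$ and $b$ reads
$$
Pa=\rho\alpha,\qquad Qb=\rho\beta. \tag{12}
$$
Since $P,Q\succeq\rho\Sigma$, the functions $a$ and $b$ are continuous, and by iteration smooth. At the endpoints, $a(0)=b(1)=0$, $\alpha(1)=\Sigma a(1)$ and $\beta(0)=\Sigma b(0)$.

Let $n=\rho+(1-\rho)a^{\mathsf T}b$. Differentiating (12) gives
$$
Pa'=nb,\qquad Qb'=-na. \tag{13}
$$
Thus $n'$ is a continuous multiple of $n$. Since $n(0)=n(1)=\rho$, we have $n>0$ throughout. Put $\nu=n/\sqrt\rho$.

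By (12), the matrix $PQ+\rho(1-\rho)\alpha\beta^{\mathsf T}$ has zero derivative, so it equals $\rho\Sigma^2$. Apply this matrix to $b'$ and its transpose to $a'$. Using (12) and (13), we obtain
$$
b'=-\nu^2\Omega^2\alpha,\qquad a'=\nu^2\Omega^2\beta. \tag{14}
$$
Hence $\alpha_j$ and $\beta_j$ both solve the string equation
$$
f''=-\omega^2\nu^2f \tag{15}
$$
at $\omega=\omega_j$. Their Wronskian $W_j=\alpha_ja_j+\beta_jb_j$ is constant. It equals $\sigma_jb_j(0)^2$, which is positive because $\alpha_j\not\equiv0$.

The cost and the rank can both be expressed through the $W_j$. By stationarity, $\varpi\cdot(V-G)$ is orthogonal to $G$, so $\Phi=\rho(\frac12-\iint_{s<t}G)$. Also $\iint_{s<t}G=\int a^{\mathsf T}\alpha=\int b^{\mathsf T}\beta$. Therefore
$$
\Phi=\frac\rho2\Big(1-\sum_jW_j\Big). \tag{16}
$$
Next, let $\gamma=\sum_j\omega_j^2W_j$ and $T=\int_0^1\nu$. By (13) and (14),
$$
(\log\det Q-\log\det P)'=(1-\rho)\,\frac{b^{\mathsf T}a'-a^{\mathsf T}b'}n=2\gamma\nu\sinh h .
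$$
Integrating over $[0,1]$ gives
$$
T\gamma\sinh h=r'\ell. \tag{17}
$$

#### A.2 The transfer matrix

Let $\varphi$ and $\theta$ solve (15) with $(\varphi,\varphi')(0)=(0,1)$ and $(\theta,\theta')(0)=(1,0)$. Put $I(t)=\int_0^tb\varphi'$. Differentiation shows that
$$
\Omega^2(\alpha\varphi'-I)=\omega^2(b\varphi-I). \tag{18}
$$
Define
$$
\chi=\rho\varphi+(1-\rho)a^{\mathsf T}I,\qquad \tilde\theta=\frac\rho n\varphi'+(1-\rho)\beta^{\mathsf T}\Omega^2I .
$$
By (14), $\chi'=\nu^2\tilde\theta$ and $(\rho/n)'=(1-\rho)(a^{\mathsf T}\Omega^2\alpha-\beta^{\mathsf T}\Omega^2b)$. With (18), this yields
$$
\tilde\theta'=(1-\rho)a^{\mathsf T}\Omega^2(\alpha\varphi'-I)-\omega^2n\varphi=-\omega^2\chi .
$$
So $\tilde\theta$ solves (15), and its initial values show that $\tilde\theta=\theta$.

Introduce the entire functions $\Delta=\varphi'(1)$, $B=\omega\varphi(1)$ and $C=-\theta'(1)/\omega$. Evaluate the preceding identities at $t=1$, using (18) to find $I(1)$. We get $\theta(1)=\Delta$, and hence
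$$
\Delta^2+BC=1,\qquad C=\rho B+(1-\rho)\Delta X,\qquad X(\omega):=\sum_j\frac{\omega_j^2W_j\,\omega}{\omega_j^2-\omega^2}. \tag{19}
$$

Let $\lambda_l>0$ be the eigenvalues $\omega^2$ of (15) with $f(0)=f'(1)=0$. They are simple. The standard Sturm–Liouville product formula and the expansion of the Green function at $(1,1)$ give
$$
\Delta=\prod_l\Big(1-\frac{\omega^2}{\lambda_l}\Big),\qquad \frac B\Delta=\sum_l\frac{c_l\,\omega}{\lambda_l-\omega^2},\qquad c_l>0. \tag{20}
$$
The $\alpha_j$ are linearly independent eigenfunctions, so the $\omega_j^2$ are distinct eigenvalues.

At $\omega=\omega_j$ we have $\varphi=\alpha_j/b_j(0)$ and $\theta=\beta_j/\beta_j(0)$, so $B=C=a_j(1)/b_j(0)$. Consequently,
$$
Y:=\frac B\Delta-X=\frac{B-C}{(1-\rho)\Delta}
$$
has no poles at $\pm\omega_j$. It is therefore the series in (20) with those terms removed. It follows that $\operatorname{Im}X>0$ and $\operatorname{Im}Y\ge0$ in the upper half-plane. Since $(B/\Delta)'(0)=1$, equation (16) also gives
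$$
0\le Y(\mathrm iy)/\mathrm i\le yY'(0)=2y\Phi/\rho\qquad(y>0). \tag{21}
$$

Let $m=B/\Delta=X+Y$ and $\tilde m=C/\Delta=X+\rho Y$. In the upper half-plane,
$$
m\tilde m=\Delta^{-2}-1,\qquad\rho\operatorname{Im}m\le\operatorname{Im}\tilde m\le\operatorname{Im}m,\qquad|\operatorname{Im}\Delta^{-1}|\le\operatorname{Im}m. \tag{22}
$$
Only the last inequality needs proof. In first-order form, (15) gives
$$
f'=\omega g,\quad g'=-\omega\nu^2f,\qquad\frac d{dt}\operatorname{Im}(f\bar g)=(\operatorname{Im}\omega)(|g|^2+\nu^2|f|^2). \tag{23}
$$
For the solution with $f(0)=1$ and $g(1)=\pm1$, the increment of $\operatorname{Im}(f\bar g)$ over $[0,1]$ is $\operatorname{Im}(m+\tilde m\pm2/\Delta)$. This is nonnegative, which proves the inequality.

#### A.3 A maximum principle

Let $\varepsilon=1/r$ with $r$ large. Define
$$
\mathcal O=\{\omega:|\Delta(\omega)|>1/\varepsilon\},\qquad x(\omega)=\frac{X(\omega)\sinh h}{\sqrt{1-\varepsilon^2}} .
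$$
We claim that, for some $h_\varepsilon$ with $h<h_\varepsilon= h+O(\varepsilon)$, the function $x$ maps $\mathcal O$ into
$$
\mathcal E=\{\mathrm i\sinh v:\ 0<\operatorname{Re}v<h_\varepsilon\}.
$$
This is the interior of an ellipse with its focal segment $[-1,1]$ removed.

Take imaginary parts in $\tilde m=-1/m+\Delta^{-2}/m$. At points of $\mathcal O$ in the upper half-plane, (22) gives
$$
\Big|\,|m|^2\,\frac{\operatorname{Im}\tilde m}{\operatorname{Im}m}-1\Big|\le\varepsilon^2+2\varepsilon|m| .
$$
Hence $1-\varepsilon\le|m|\le\rho^{-1/2}+O(\varepsilon)$. By continuity and conjugation, this holds on all of $\mathcal O$. With $\zeta=1/(\sqrt\rho\,m)$, we have $1-O(\varepsilon)\le|\zeta|\le e^h+O(\varepsilon)$ and
$$
X\sinh h=\frac{\tilde m-\rho m}{2\sqrt\rho}=-\frac12\big(\zeta+\zeta^{-1}\big)+O(\varepsilon^2).
$$
So $x$ lies inside the ellipse. If $\omega$ is not real, neither is $x$. If $\omega\in\mathcal O$ is real, then $X^2\sinh^2h\ge-m\tilde m>1-\varepsilon^2$, so $|x|>1$. This proves the claim.

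Writing $v=\sigma+\mathrm i\vartheta$, define a harmonic function on $\mathcal E$ by
$$
H=\frac{h_\varepsilon-\sigma}{h_\varepsilon}+2\sum_{k\ge1}\frac{\sinh 2k(h_\varepsilon-\sigma)}{\sinh2kh_\varepsilon}\cos2k\vartheta .
$$
The difference $H-\operatorname{Re}\coth v$ is bounded and continuous on the closed strip, and vanishes at $\sigma=0$. Also $H=0$ at $\sigma=h_\varepsilon$. Thus $H\ge0$.

We now compare the growth of $H(x(\omega))$ with that of $\log|\Delta|$. Both $\coth v\pm1/\sinh v$ have positive real part, so $\operatorname{Re}\coth v\ge|\operatorname{Im}(1/x)|$. The function $X$ is a sum of terms $w/(\omega_0-\omega)$ with real $\omega_0$ and positive weights $w$ totaling $\gamma$. By Cauchy–Schwarz, $|\operatorname{Im}(1/X)|\ge|\operatorname{Im}\omega|/\gamma$. Finally, Grönwall's inequality for $\nu|f|^2+|g|^2/\nu$ in (23) shows that $\log|\Delta|-T|\operatorname{Im}\omega|$ is bounded above.

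Together with (17), these facts show that the harmonic function
$$
\log|\Delta|-\frac{r\ell}{\sqrt{1-\varepsilon^2}}\,H(x)
$$
is bounded above on $\mathcal O$, by a constant that may depend on $r$. Its upper limit at each finite boundary point is at most $\log r$. The complement of $\mathcal O$ contains a disk about $0$, so the extended maximum principle [15, §3.6] allows us to disregard the point at infinity. Therefore
$$
\log|\Delta(\omega)|\le\log r+\frac{r\ell}{\sqrt{1-\varepsilon^2}}\,H(x(\omega))\qquad(\omega\in\mathcal O). \tag{24}
$$

#### A.4 Evaluation

Take $\omega=\mathrm iy$ with $y=\sqrt r$. By (20), $\Delta(\mathrm iy)\ge\prod_j(1+y^2\sigma_j^2)$. The singular values of $V(t-s)$ on $(0,1)^2$ are $2/((2j-1)\pi)$, and the corresponding product is $\cosh y$.

By Mirsky's inequality [16], the $\ell_2$ distance between the two sequences of singular values is at most $\|V-G\|_{L_2}$. The function $t\mapsto\sqrt{\log(1+t^2)}$ is 1-Lipschitz. So (11) gives
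$$
\sqrt{\log\Delta(\mathrm iy)}\ge\sqrt{\log\cosh y}-1 .
$$
Thus $\log\Delta(\mathrm iy)\ge(1-o(1))y$, and $\mathrm iy\in\mathcal O$ for large $r$.

Write $X(\mathrm iy)=\mathrm i\xi$ and $Y(\mathrm iy)=\mathrm i\upsilon$. By (11) and (21), $\upsilon=O(r^{-1/2})$. By (22), $(\xi+\upsilon)(\xi+\rho\upsilon)\ge1-\varepsilon^2$, so $\xi\ge\sqrt{1-\varepsilon^2}-(1+\rho)\upsilon/2$. Since $\tanh h=(1-\rho)/(1+\rho)$, we find that $x(\mathrm iy)=\mathrm i\sinh\sigma$ with
$$
0<h_\varepsilon-\sigma\le(1-\rho)\upsilon/2+O(1/r).
$$
At $v=h_\varepsilon$, we have $-\partial_\sigma H=S/\ell+O(1/r)$, where $S=2\sum_{k\in\mathbb Z}k\ell/\sinh k\ell$. Taylor's formula, (21) and (24) now give
$$
(1-o(1))\,y\le\log r+S\,\frac{1-\rho}\rho\,r\Phi\,y+O(1).
$$
Dividing by $y$ proves $\liminf r\Phi_r^{\rm tv}\ge c_{\rm tv}(\rho)$. ∎

### B Proof of Theorem 3: upper bound

We construct a periodic kernel on the whole plane and then truncate it. Choose the elliptic modulus $k\in(0,1)$ so that $\pi K'/K=\ell$. Here $K,E$ are the complete elliptic integrals, and $K',E'$ are those of the complementary modulus. Put $c=\pi/(2K)$.

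#### B.1 A periodic string

Let $\nu$ and $\mu$ solve
$$
\nu'=2\nu^2\mu/k,\qquad\mu'=1-\nu^2,\qquad\nu(0)=k,\quad\mu(0)=0 .
$$
The quantity $k(\nu+1/\nu)+\mu^2$ is conserved. So $v=k/\nu$ satisfies $v'=-2\mu$ and $\mu^2=(1-v)(v-k^2)/v$. The solution is periodic, $\mu$ has mean zero, and the period is
$$
T=\int_{k^2}^1\frac{\sqrt v\,dv}{\sqrt{(1-v)(v-k^2)}}=2E'.
$$

For $|\operatorname{Im}u|<K'$, let $(f_\pm,g_\pm)(t;u)$ solve the system in (23) with $\omega=\operatorname{sn}u$ and initial values $(\pm\mathrm i\operatorname{cn}u,\operatorname{dn}u)$. Then
$$
f_+f_-=1-\omega^2v,\qquad g_+g_-=1-\omega^2k\nu,\qquad f_\pm g_\mp=\omega\mu\pm\mathrm i\operatorname{cn}u\operatorname{dn}u, \tag{25}
$$
because both sides solve the same linear system with the same initial values.

These products are $T$-periodic and $\operatorname{dn}u\ne0$. So a time shift by $T$ multiplies $(f_\pm,g_\pm)$ by $\zeta(u)^{\pm1}$, where $\zeta$ is holomorphic and nonzero. Uniqueness of solutions shows that $g_\pm$ and $\zeta$ have period $2K$ in $u$, that they are conjugated by $u\mapsto-\bar u$, and that $\zeta(-u)=1/\zeta(u)$. In particular, $|\zeta|=1$ for real $u$.

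In the rectangle $|\operatorname{Re}u|<K$, $0<\operatorname{Im}u<K'$, we have $\operatorname{Im}\omega>0$. There (23) gives $(|\zeta|^2-1)\operatorname{Im}(f_+\bar g_+)(0)>0$. The second factor is positive for imaginary $u$, so $|\zeta|>1$ throughout the rectangle. By periodicity and the minimum principle, $|\zeta|>1$ for $0<\operatorname{Im}u<K'$. Hopf's lemma then shows that $\arg\zeta$ has a nonzero derivative along the real axis.

For $-K<u<K$, integrating $f_+'/f_+$ and using (25) gives
$$
\arg\zeta(u)=-\int_{-T/2}^{T/2}\frac{\operatorname{sn}u\operatorname{cn}u\operatorname{dn}u}{1-v(t)\operatorname{sn}^2u}\,dt .
$$
On this interval $v(t)<1$ except at $t=0$, where $v(t)=1-(1-k^2)t^2+O(t^4)$. It follows that $\arg\zeta\to\mp\pi$ as $u\to\pm K$. Thus $\zeta$ maps a thin strip about $\mathbb R/2K\mathbb Z$ biholomorphically onto a neighborhood of the unit circle.

#### B.2 The kernel and its cost

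Let $L_\eta$ be the segment from $-K+\mathrm i\eta$ to $K+\mathrm i\eta$. For small $\eta>0$, define
$$
\lambda(u)=\frac{\mathrm ie^{\mathrm icu}}{\operatorname{sn}u},\qquad G(t,s)=\frac1{2\pi}\int_{L_\eta}\lambda(u)\,g_+(t;u)\,g_-(s;u)\,du .
$$
We have $\lambda(u+2K)=\lambda(u)$ and $\lambda(u+2\mathrm iK')=\rho\lambda(u)$. The kernel $G$ is independent of $\eta$, and it is real by the symmetry $u\mapsto-\bar u$. The integrand has residue $\mathrm i$ at $0$, so
$$
e(t,s):=V(t-s)-G(t,s)=-\frac1{2\pi}\int_{L_{\mp\eta}}\lambda\,g_+(t)g_-(s)\,du\qquad\text{for }t\gtrless s. \tag{26}
$$
Since $|g_+(t)g_-(s)|\le C|\zeta|^{(t-s)/T}$, the error decays exponentially in $|t-s|$.

Let $(\tilde f,\tilde g)=(f_-,g_-)(\cdot\,;\tilde u)$ and $\tilde\omega=\operatorname{sn}\tilde u$. Take $|\operatorname{Im}\tilde u|<\eta$ so small that this decay dominates the growth of $(\tilde f,\tilde g)$. We have
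$$
(\omega f_-\tilde g-\tilde\omega\tilde fg_-)'=(\omega^2-\tilde\omega^2)g_-\tilde g .
$$
Together with (25) and (26), this gives
$$
\int_{-\infty}^te(t,s)\tilde g(s)\,ds=-\frac1{2\pi}\int_{L_{-\eta}}\lambda N\,du,\qquad
\int_t^\infty e(t,s)\tilde g(s)\,ds=\frac1{2\pi}\int_{L_\eta}\lambda N\,du, \tag{27}
$$
where, with all functions of time evaluated at $t$,
$$
N(u)=\frac{\omega(\omega\mu-\mathrm i\operatorname{cn}u\operatorname{dn}u)\,\tilde g-\tilde\omega(1-\omega^2k\nu)\,\tilde f}{\omega^2-\tilde\omega^2}.
$$

The function $N$ is elliptic with periods $2K$ and $2\mathrm iK'$. In the strip $\eta\le\operatorname{Im}u\le2K'-\eta$, its only possible pole modulo $2K$ is a simple one at $\mathrm iK'$, where $\lambda$ vanishes. Shifting the contour therefore gives
$$
\int_{L_\eta}\lambda N\,du=\rho\int_{L_{-\eta}}\lambda N\,du. \tag{28}
$$
By (27) and (28), $\int\varpi(t-s)e(t,s)\tilde g(s)\,ds=0$. Using a contour close to the real axis, $G(t,\cdot)$ is a superposition of such functions $\tilde g$. Hence
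$$
\int_{\mathbb R}\varpi(t-s)\,e(t,s)^2\,ds=\rho\int_{-\infty}^te(t,s)\,ds .
$$

To evaluate the right side, take $\tilde u=0$, so that $\tilde g=1$. Then $\lambda N$ has residue $\mathrm i(\mu+c)$ at $0$. With (28), this gives $(1-\rho)\int_{L_{-\eta}}\lambda N\,du=-2\pi(\mu+c)$. Therefore
$$
\int_{\mathbb R}\varpi(t-s)\,e(t,s)^2\,ds=\frac{\rho}{1-\rho}\big(c+\mu(t)\big). \tag{29}
$$

#### B.3 Truncation

Regard $g_+(t;\cdot)$ as a function of $\zeta$ on an annulus about the unit circle, and let $a(t)$ be its constant Laurent coefficient. Then $g_+(t)=\sum_ja(t-jT)\zeta^j$. The function $a$ is real, and it decays exponentially by Cauchy's estimates. Thus
$$
G(t,s)=\sum_{j\in\mathbb Z}a(t-jT)\,b(s-jT),\qquad b(s)=\frac1{2\pi}\int_{L_\eta}\lambda\,g_-(s)\,du .
$$
The function $b$ is real, and it is bounded by the contour shift used in (26).

On $(0,MT)^2$, keep only the terms with $-\sqrt M\le j\le M+\sqrt M$. The resulting kernel has rank at most $M+2\sqrt M+1$, and its $L_2$ distance from $G$ tends to zero. By (29), its weighted squared error is at most $MT\rho c/(1-\rho)+o(M)$. Rescaling to the unit square gives
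$$
\limsup_r r\Phi_r^{\rm tv}\le\frac{\rho}{1-\rho}\cdot\frac cT=\frac{\rho}{1-\rho}\cdot\frac\pi{4KE'} .
$$

It remains to identify this constant. The elliptic nome is $\rho$, so the Fourier series of $\operatorname{sn}^2$ [17, §22.11], evaluated at $0$, gives $K(K-E)=\pi^2\sum_{n\ge1}n/\sinh n\ell$. Legendre's relation [17, §19.7] states that $KE'=\pi/2+K'(K-E)$. Combining them,
$$
\frac{4KE'}\pi=2+4\ell\sum_{n\ge1}\frac n{\sinh n\ell}=2\sum_{n\in\mathbb Z}\frac{n\ell}{\sinh n\ell}.
$$
So the upper bound equals $c_{\rm tv}(\rho)$. ∎

### C Proof of Theorem 4: lower bound

Let $g$ be feasible for $\Phi_r^{\rm ti}$, with weighted squared error $\Phi$. We may assume that $\Phi=O(1/r)$. Let $e=(V-g)\mathbf 1_{(-1,1)}$ and $k_\pm(t)=e(\pm t)$ for $t>0$, so that $\Phi=\rho\|k_+\|^2+\|k_-\|^2$. In the right half-plane, define
$$
u_+(p)=1-(1-\rho)\,p\,\hat k_+(p),\qquad u_-(p)=1-\frac{1-\rho}\rho\,p\,\hat k_-(p). \tag{30}
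$$
Let $\mathsf P_p$ denote the Poisson integral at $p$ of a function on the imaginary axis, and set
$$
\Psi_\pm(p)=\mathsf P_p|u_\pm|^2-1-\log|u_\pm(p)|^2,\qquad\Psi=\Psi_++\rho\Psi_- .
$$
These functions are superharmonic. They are nonnegative because $\mathsf P_p|u_\pm|^2\ge|u_\pm(p)|^2$. We bound a sum of values of $\Psi$ from above using $\Phi$, and from below using the rank.

#### C.1 Choice of sample points

Fix $\varepsilon\in(0,\frac12)$. Let $\alpha=r^{1/4}$, $\beta=r^{1/2}$ and $\gamma=\alpha+\beta$.

Write either function in (30) as $u=1-p\hat k$, and put $z=\gamma\hat k(\gamma)$. Then $z$ is real and $z^2\le\gamma\|k\|^2/2=o(1)$. Also
$$
\mathsf P_\gamma|p\hat k|^2=2\gamma\|k\|^2-\gamma^2\mathsf P_\gamma|\hat k|^2\le2\gamma\|k\|^2-z^2 .
$$
So the corresponding $\Psi_\pm(\gamma)$ is at most
$$
2\gamma\|k\|^2-z^2-2z-2\log(1-z)=2\gamma\|k\|^2+O(|z|^3).
$$
Adding the two estimates gives $\Psi(\gamma)\le(2+o(1))\gamma(1-\rho)^2\Phi/\rho$.

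On $|\omega|\le r^2$, define the density
$$
D(\omega)=\frac{1-\varepsilon}{2\pi}\min\Big\{1,\frac{\pi^2r^2}{\omega^2+\beta^2}\Big\}.
$$
For $\vartheta\in(0,1)$, let $\omega_1,\dots,\omega_n$ be the points where $\int_{-r^2}^\omega D\in\mathbb Z+\vartheta$, and put $p_j=\alpha+\mathrm i\omega_j$. The points are at least $2\pi/(1-\varepsilon)$ apart, and $n=(2-2\varepsilon+o(1))r$.

The average of $\sum_j\Psi(p_j)$ over $\vartheta$ is $\int D(\omega)\Psi(\alpha+\mathrm i\omega)\,d\omega$. A nonnegative superharmonic function dominates the Poisson integral of its values on $\operatorname{Re}p=\alpha$, so this average is at most $\pi^2r^2\Psi(\gamma)/(2\beta)$. We may therefore fix $\vartheta$ such that
$$
\sum_j\Psi(p_j)\le(1+o(1))\,\pi^2r^2\,\frac{(1-\rho)^2}\rho\,\Phi. \tag{31}
$$

#### C.2 Use of the rank constraint

Let $A$ be the lower triangular matrix with diagonal $(p_j)$ and all entries below the diagonal equal to $2\alpha$. Then $A+A^*=bb^*$, where $b=\sqrt{2\alpha}\,(1,\dots,1)^{\mathsf T}$. Hence the components of $x(t)=e^{-At}b$ are orthonormal on $(0,\infty)$. They are the Takenaka–Malmquist functions,
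$$
\hat x_j(p)=\frac{\sqrt{2\alpha}}{p+p_j}\prod_{l<j}\frac{p-\bar p_l}{p+p_l}.
$$

On $\operatorname{Re}p=-\alpha/2$, the log-modulus of a factor in the product is a nonnegative unimodal function of $\omega_l$, with maximum $\log3$ and integral $\pi\alpha$. By the spacing of the points, the product has modulus at most $3e^{(1-\varepsilon)\alpha/2}$. Thus $\|e^{\alpha t/2}x_j\|^2\le18e^{(1-\varepsilon)\alpha}$. The $L_1$ and $L_2$ norms of $x_j$ on $(1,\infty)$ are therefore $O(e^{-\varepsilon\alpha/2})$, which decays faster than every power of $r$.

Direct integration gives
$$
\int_0^\infty\!\!\int_0^\infty(V-e)(t-s)\,x(t)x(s)^*\,ds\,dt=A^{-1}-\hat k_+(A)-\hat k_-(A)^* .
$$
The contribution of $(0,1)^2$ has rank at most $r$, and the remainder decays faster than every power of $r$. Multiply on the left by $(1-\rho)A$, whose norm is $O(r^2)$, and use $A=bb^*-A^*$ in the last term. This shows that $u_+(A)-\rho u_-(A)^*$ is within $o(1)$ of a matrix of rank at most $r+1$.

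So $\mathbb C^n$ has an orthonormal basis $(\xi_j)$ in which at least $n-r-1$ vectors satisfy, uniformly,
$$
|u_+(A)\xi_j|=\rho\,|u_-(A)^*\xi_j|+o(1).
$$
The function $\phi(t)=t^2-1-2\log t$ is nonnegative and has compact sublevel sets in $(0,\infty)$. The minimum of $\phi(\rho t)+\rho\phi(t)$ is $(1-\rho)\ell$, attained at $t^2=1/\rho$. Consequently,
$$
\sum_j\Big(\phi(|u_+(A)\xi_j|)+\rho\,\phi(|u_-(A)^*\xi_j|)\Big)\ge(n-r-1)\big((1-\rho)\ell-o(1)\big). \tag{32}
$$

We next bound the left side from above. Hadamard's inequality gives $\sum_j\phi(|U\xi_j|)\le|U|^2-n-\log|\det U|^2$ for any $n\times n$ matrix $U$. For $u=u_\pm$, triangularity gives $\det u(A)=\prod_ju(p_j)$.

Put $\psi(\omega)=(A-\mathrm i\omega I)^{-1}b$. Then $\psi\psi^*$ is the sum of $(A-\mathrm i\omega I)^{-1}$ and its adjoint. Cauchy's formula yields
$$
u(A)=\frac1{2\pi}\int u(\mathrm i\omega)\,\psi\psi^*\,d\omega ,
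$$
first for $u\in\mathcal H_2$ and then, by density, for $u\in(p+1)\mathcal H_2$. The $\psi_j$ are orthonormal in $L_2(d\omega/2\pi)$, and $|\psi_j|^2/2\pi$ is the Poisson kernel at $p_j$. So Bessel's inequality gives $|u(A)|^2\le\sum_j\mathsf P_{p_j}|u|^2$.

The left side of (32) is therefore at most $\sum_j\Psi(p_j)$. Comparing with (31) gives $r\Phi\ge(1-2\varepsilon-o(1))c_{\rm ti}(\rho)$. Now let $\varepsilon\to0$. ∎

### D Proof of Theorem 4: upper bound

Fix $\varepsilon>0$ and let $P=\tau+3\varepsilon$. Choose a smooth function $0\le\chi\le1$ that equals $1$ on $[0,\tau+\varepsilon]$ and is supported in $[-\varepsilon,\tau+2\varepsilon]$. The next lemma places equally spaced poles on a vertical line, the continuous-time analog of the placement in [8].

**Lemma 10.** *Let $f$ be real, with $|f|\le C_0$ and Fourier transform supported in $[-W,W]$. There is a stable exponential polynomial with at most $(1+\varepsilon)WP/\pi+1$ states whose $L_2(0,\infty)$ distance from $\chi f$ is $O(1/W)$ as $W\to\infty$, uniformly in $f$.*

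**Proof.** Let $\alpha=(\log W)/P$. Periodize $e^{\alpha t}\chi f$ with period $P$, keep the Fourier terms with $|\omega|\le(1+\varepsilon)W$, and multiply by $e^{-\alpha t}$. The result has the stated number of states. The periodic copies contribute an error $O(e^{-\alpha P})=O(1/W)$.

For $|\omega|>W$, the spectrum of $fe^{-\mathrm i\omega t}$ is at distance at least $|\omega|-W$ from zero. So this function has a fourth antiderivative bounded by $O((|\omega|-W)^{-4})$. After four integrations by parts, the Fourier coefficient at $\omega$ is $O(W(\log W)^4(|\omega|-W)^{-4})$. The discarded coefficients therefore sum to $o(1/W)$. ∎

**Lemma 11.** *A Lipschitz function on $[0,\infty)$ that vanishes after $\tau$ is within $O(1/n)$ in $L_2$ of a stable exponential polynomial with at most $n$ states.*

**Proof.** Extend the function evenly. Convolve it with $W\psi(Wt)$, where $\psi$ is a real Schwartz function with integral $1$ and spectrum in $[-1,1]$. This changes it by $O(1/W)$ uniformly. Now apply Lemma 10. ∎

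To approximate the step, define $k_\pm\in L_2(0,\infty)$ through (30) by choosing
$$
u_\pm(p)=\exp\Big(\mp\frac\ell\pi\arctan p\Big),
$$
and let $e(\pm t)=k_\pm(t)$ for $t>0$. On the imaginary axis, $|u_\pm|=1$ for $|\omega|<1$. For $|\omega|>1$, we have $|u_\pm|^2=\rho^{\pm1}$ and $u_+=\rho\bar u_-$. The last identity says that the Fourier transform of $e$ equals $1/(\mathrm i\omega)$ for $|\omega|>1$.

Thus $V-e$ has spectrum in $[-1,1]$. It is bounded, since it lies in $L_\infty+L_2$ and equals its convolution with a Schwartz function.

To compute the norm of $e$, use $|1-u|^2=2\operatorname{Re}(1-u)-(1-|u|^2)$. The Poisson formula, in the limit $p\downarrow0$, gives $\frac1\pi\int\operatorname{Re}(1-u_\pm)\,\omega^{-2}d\omega=-u_\pm'(0)=\pm\ell/\pi$. Hence
$$
\Big\|\frac{1-u_\pm}p\Big\|_{\mathcal H_2}^2=\frac{\pm\ell-1+\rho^{\pm1}}\pi,
\qquad\text{and so}\qquad
\int_{\mathbb R}\varpi e^2\,dt=\frac{\rho\ell}{\pi(1-\rho)}=\pi c_{\rm ti}(\rho).
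$$

Apply Lemma 10 to $f(t)=1-V(t-\tau)+e(W(t-\tau))$. For $t>0$, the difference $\chi f-\mathbf 1_{(0,\tau)}$ equals $\chi(t)e(W(t-\tau))$. Its weighted squared norm is at most $\pi c_{\rm ti}/W$. Taking $W=\pi(r-1)/((1+\varepsilon)P)$ gives a weighted squared error of at most $((1+\varepsilon)Pc_{\rm ti}+o(1))/r$. Now let $\varepsilon\to0$. ∎

### E Proof of Theorems 5 and 7

#### E.1 The excess cost

The error $x(t)-\hat x(t)$ is independent of past innovations. So
$$\mathbb E|z|^2=\operatorname{tr}(C_1YC_1^{\mathsf T})+\mathbb E|C_1\hat x+D_{12}u|^2.$$

For an admissible controller, consider the response of $(\hat x,u)$ to an impulse in $\eta_i$ at time $s$. Only agents in $\underline i$ respond, and strict descendants do not respond before $s+\tau$. After a time shift, the response is therefore feasible for (4).

Let $v(t,s)=(v_{\rm o},v_{\rm d})$ be the corresponding response of $u-F\hat x$, with $F$ and $q$ as in Section 4. Problem (4) minimizes a squared norm over an affine set. By orthogonality, the cost of this response exceeds $J_i$ by
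$$
\mathcal X_i(s)=\big\|\mathcal T\big(v(s+\cdot,s)-q\big)\big\|_{L_2}^2,
$$
where
$$
\mathcal T(p)=D^i+(C^i+D^iF_{\underline{ii}})(pI-A^i-B^iF_{\underline{ii}})^{-1}B^i .
$$
Since the kernels decay exponentially,
$$
J-J_\star=\limsup_{T\to\infty}\frac1T\int_0^T\sum_i\mathcal X_i(s)\,ds. \tag{33}
$$

By Assumption 1, $\mathcal T$ has full column rank on the imaginary axis, and it tends to $D^i$ at infinity. So for each $\varepsilon\in(0,1)$ there is $a_0\ge1$ such that, on that axis,
$$
(1-\varepsilon)\Big|\frac p{p+a_0}\Big|^2(D^i)^{\mathsf T}D^i\preceq\mathcal T^*\mathcal T\preceq(1+\varepsilon)\Big|\frac{p+a_0}{p+1}\Big|^2(D^i)^{\mathsf T}D^i. \tag{34}
$$
For $e=(e_{\rm o},e_{\rm d})$, completing the square gives
$$
|D^ie|^2=\rho_iR_i|e_{\rm o}|^2+\big|M_i^{1/2}(e_{\rm d}+M_i^{-1}N_i^{\mathsf T}e_{\rm o})\big|^2. \tag{35}
$$
This equals $R_i|e_{\rm o}|^2$ when $e_{\rm d}=0$. In the rest of the proof, $\varpi$ has parameter $\rho_i$.

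#### E.2 Lower bounds

An agent with $d_i=0$ needs only the bound $\mathcal X_i\ge0$, so suppose $d_i\ne0$. Let $\check v$ and $\check q$ be $v$ and $q$ passed through $p/(p+a_0)$. Their descendant components still vanish at lags below $\tau$. By (34) and (35),
$$
\mathcal X_i(s)\ge(1-\varepsilon)R_i\int_s^{s+2\tau}\varpi(t-s-\tau)\,|\check v_{\rm o}(t,s)-\check q_{\rm o}(t-s)|^2\,dt. \tag{36}
$$

No message caused by the impulse reaches Agent $i$ before $s+2\tau$. Until then, $\check v_{\rm o}$ is the free response of an isolated linear system, whose state consists of $\hat x_i$, the agent's controller state, and one filter state. On each square
$$
s\in(t_0-\tau,t_0),\qquad t\in(t_0,t_0+\tau), \tag{37}
$$
the kernel $\check v_{\rm o}$ factors through this state at time $t_0$. Its rank there is at most $r_i+\dim x_i+1$.

By Lemma 2, the scalar function $\check q_{\rm o}(t)d_i^{\mathsf T}/|d_i|^2-V(t-\tau)$ is Lipschitz on $[0,2\tau]$. By Jackson's theorem, it is uniformly within $O(r_i^{-2/3})$ of a polynomial $\Pi$ of degree at most $r_i^{2/3}$. The kernel
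$$
\check v_{\rm o}(t,s)\,d_i^{\mathsf T}/|d_i|^2-\Pi(t-s)
$$
has rank at most $r'=r_i+O(r_i^{2/3})$ on (37). Its weighted $L_2$ distance from $V(t-s-\tau)$ on that square is therefore at least $\tau(\Phi_{r'}^{\rm tv})^{1/2}$. By (36),
$$
\frac1\tau\int_{t_0-\tau}^{t_0}\mathcal X_i(s)\,ds\ge(1-\varepsilon)\,\tau R_i|d_i|^2\Big((\Phi^{\rm tv}_{r'})^{1/2}-O(r_i^{-2/3})\Big)^2
$$
for large $r_i$, uniformly in $t_0$ and in the controller. Sum over $t_0=\tau,2\tau,\dots$ and apply (33) and Theorem 3. Letting $\varepsilon\to0$ proves the lower bound for $J_{\rm tv}$.

For a time-invariant controller, the same kernel depends only on $t-s$. Applying the definition of $\Phi^{\rm ti}_{r'}$ directly in (36) gives the same inequality with $\Phi_{r'}^{\rm ti}$ in place of $\Phi_{r'}^{\rm tv}$. Theorem 4 then proves the lower bound for $J_{\rm ti}$.

#### E.3 Upper bounds

For either design in Section 4, the closed loop is a cascade. The estimation error, with state matrix $A+LC_2$, drives the generators, filters and delays. These in turn drive $\hat x$, with state matrix $A+B_2F$. Each stage is exponentially stable, so the controller is internally stabilizing and admissible.

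The message (8) makes the second term in (35) vanish at lags above $\tau$. By (34),
$$
\mathcal X_i(s)\le(1+\varepsilon)R_i\int_s^\infty\varpi(t-s-\tau)\,|\tilde v_{\rm o}(t,s)-\tilde q_{\rm o}(t-s)|^2\,dt .
$$
In (7), the term $f_1$ is realized exactly. By Lemma 11, the term $f_2$ contributes an error of norm $O(r_i^{-2/3})=o(r_i^{-1/2})$. If $d_i=0$, there is no other error.

Otherwise, $r_i-o(r_i)$ states remain for the convolution with $\mathbf 1_{(0,\tau)}$. In the time-invariant design, Theorem 4 bounds its weighted squared error by $(\tau c_{\rm ti}+o(1))/r_i$. In the periodic design, $m=(1-o(1))r_i/(n+1)$, so (9) gives the bound $(\tau(n+1)\Phi_n^{\rm tv}+o(1))/r_i$. By Theorem 3, $(n+1)\Phi_n^{\rm tv}\to c_{\rm tv}$.

Multiply these errors by $(1+\varepsilon)R_i|d_i|^2$ and substitute in (33). Taking $\varepsilon$ small and $n$ large proves Theorem 7. Together with Appendix E.2, this proves Theorem 5. ∎
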